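\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newtcolorbox{mybox}{colback=gray!15,colframe=black!20,left=3pt,right=3pt}

\newcommand{\gF}{\mathcal{F}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\Res}{\mathrm{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\Jac}{\left\|\frac{\partial h_u^{(r)}}{\partial x_v}\right\|}
\newcommand{\jac}{\|\partial h_u^{(r)}/\partial x_v\|}

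\title{Bounding Over-squashing without Counting Walks:\\
A Short Proof of the Sheaf Effective Resistance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Over-squashing in Graph Neural Networks (GNNs) is commonly measured by the
Jacobian of one node's representation with respect to another node's input.
Ribeiro et al.\ recently bounded this Jacobian in terms of the sheaf effective
resistance of a flat vector bundle, extending a theorem of Black et al.\ for
graphs. The existing proofs express both the Jacobian bound and the resistance
as sums over walks, and then compare the sums. We give a short, self-contained
proof, with the same hypotheses and constants, that needs no such comparison.
For a network with $r\ge1$ layers and derivative bounds $\alpha$ and $\beta$, we
show that the left-hand side of the inequality is at most $(2\alpha\beta)^r$ and
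that the right-hand side is at least $(2\alpha\beta)^r$. The argument also gives
the bipartite and total resistance versions, and it shows that the bound never
improves on the Lipschitz estimate that holds on every graph.
\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) compute node representations by repeatedly passing
messages along edges. One obstacle to their use on long-range tasks is
over-squashing \citep{alon2021}: the representation $h_u^{(r)}$ of a node $u$
after $r$ layers may barely depend on the input $x_v$ at another node $v$.
Following \citet{topping2022}, this dependence is measured by $\jac$.
\citet{black2023} bounded this norm by an expression involving the effective
resistance between $u$ and $v$. The main theorem of
\citet[Theorem~4.1]{ribeiro2026} extends the bound to the sheaf effective
resistance of a flat vector bundle.

Both proofs go through walks. An induction bounds the Jacobian by a weighted
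count of the walks from $u$ to $v$ of length at most $r$. The resistance is then
written as an infinite series of walk counts, the finite count is extracted from
that series, and the remaining terms are estimated spectrally. We ask:
\textbf{does the proof need to relate the Jacobian to the resistance at all?}

It does not. The bound has the form $(2\alpha\beta)^rK_r(u,v)$, where $\alpha$
and $\beta$ bound the derivatives of the update and message functions, and the
factor $K_r(u,v)$ holds everything that depends on the graph and the sheaf. Each
layer has a Jacobian of norm at most $2\alpha\beta$. Our observation is that
\textbf{the factor $K_r(u,v)$ is at least $1$ whenever $r\ge1$}, so that
\begin{equation}\label{eq:sandwich}
\Jac\;\le\;(2\alpha\beta)^r\;\le\;(2\alpha\beta)^rK_r(u,v).
\end{equation}
The observation comes from one scalar inequality and the fact that an adjacency
matrix has zero diagonal.

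Our contributions are as follows:
\begin{enumerate}[leftmargin=16pt,nosep]
\item We prove the theorem of \citet{ribeiro2026} in full through
\eqref{eq:sandwich} (Theorem~\ref{thm:main}). We assume no result of that paper
or of \citet{black2023}, whose theorem is proved along the way.
\item We obtain the bounds for bipartite graphs and for total sheaf effective
resistance by the same method (Corollaries~\ref{cor:bip} and~\ref{cor:total}).
\end{enumerate}

\section{Background}\label{sec:background}

This section fixes notation and recalls the two notions of resistance.

\medskip\noindent\textbf{Notation.}
Throughout, $G=(V,E)$ is a connected simple graph on $n\ge2$ nodes, with
adjacency matrix $A$, degrees $d_u$ and $D=\operatorname{diag}(d_u)$. We put
$\hat A=D^{-1/2}AD^{-1/2}$ and $L_G=D-A=D^{1/2}(I-\hat A)D^{1/2}$. Given nodes
$u$ and $v$, we write $\dmin=\min\{d_u,d_v\}$ and $\dmax=\max\{d_u,d_v\}$. The
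vectors $e_u$ form the standard basis of $\sR^n$, and $\one_k\in\sR^k$ is the
all-ones vector. The symbol $\|\cdot\|$ denotes the Euclidean norm or its
operator norm, and $M^+$ is the pseudo-inverse of $M$.

\medskip\noindent\textbf{Spectrum.}
We use the following textbook facts \citep[Chapter~1]{chung1997}. The matrix
$\hat A$ has orthonormal eigenvectors $q_1,\dots,q_n$ with eigenvalues
$1=\mu_1>\mu_2\ge\dots\ge\mu_n\ge-1$, so $\|\hat A\|=1$. The vector $q_1$ is
proportional to $D^{1/2}\one_n$. The eigenvalue $-1$ occurs exactly when $G$ is
bipartite, and it is then simple.

\medskip\noindent\textbf{Cellular Sheaves.}
A cellular sheaf $\gF$ with stalks $\sR^d$ consists of a $d\times d$ restriction
map $\gF_{u\unlhd e}$ for each edge $e$ and each endpoint $u$ of $e$. Its
Laplacian $L_\gF\in\sR^{nd\times nd}$ has diagonal blocks
$\sum_{e\ni u}\gF_{u\unlhd e}^\top\gF_{u\unlhd e}$. For $u\ne v$, its $(u,v)$
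block is $-\gF_{u\unlhd e}^\top\gF_{v\unlhd e}$ if $e=\{u,v\}$ is an edge, and
zero otherwise. The sheaf is a \textbf{flat vector bundle} \citep{bamberger2025}
if $\gF_{u\unlhd e}=\gF_u$ is an orthogonal matrix depending only on $u$. In
that case the $(u,v)$ block of $L_\gF$ is $(L_G)_{uv}\gF_u^\top\gF_v$ for all
$u$ and $v$.

\medskip\noindent\textbf{Effective Resistance.}
With $b=e_u-e_v$, the effective resistance and the sheaf effective resistance
\citep[Definition~4.1]{ribeiro2026} are
\[
\Res(u,v)=b^\top L_G^+\,b,\qquad
\Res_\gF(u,v)=(b\otimes\one_d)^\top L_\gF^+\,(b\otimes\one_d).
\]

\section{Message Passing with Flat Vector Bundles}\label{sec:model}

We work with the same networks as \citet{black2023} and \citet{ribeiro2026}:
\begin{equation}\label{eq:MP}
h_u^{(0)}=x_u,\qquad
h_u^{(t+1)}=\phi_t\Big(h_u^{(t)},\ \sum_{w\in V}\hat A_{uw}\,
\psi_t\big(h_w^{(t)}\big)\Big).
\end{equation}
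The update functions $\phi_t$ and message functions $\psi_t$ are differentiable.
In all statements below, their Jacobians are assumed to satisfy
\[
\|\nabla\phi_t\|\le\alpha,\qquad \max\{\|\nabla\psi_t\|,1\}\le\beta .
\]
We allow $\phi_t$ and $\psi_t$ to differ from node to node. This covers the
FlatNSD model of \citet{ribeiro2026} with given restriction maps, in which the
message function at $w$ applies $\gF_w$ and the update function at $u$ applies
$\gF_u^\top$.

\section{The sheaf effective resistance bound}\label{sec:main}

We make one estimate each for the network, the graph and the sheaf. The three
are independent of one another, and Appendix~\ref{app:proofs} contains all
proofs. The first is the usual Lipschitz estimate.

\begin{proposition}\label{prop:network}
For all $u,v\in V$ and $r\ge0$, we have $\jac\le(2\alpha\beta)^r$.
\end{proposition}

For the second, given $0\le\mu<1$, we abbreviate
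\[
C_r=r+1+\frac{\mu^{r+1}}{1-\mu}.
\]

\begin{proposition}\label{prop:graph}
Suppose that $|\mu_i|\le\mu<1$ for all $i\ge2$. Then, for all $u,v\in V$,
\[
\Res(u,v)\le\frac{2C_0}{\dmin},\qquad\text{and}\qquad
\Res(u,v)\le\frac{2(C_r-1)}{\dmin}\quad\text{for every } r\ge1 .
\]
\end{proposition}

The first inequality is due to \citet{lovasz1993}, and we need it only for a
network with no layers. The second is the key step. It is the stronger of the
two when $r$ is fixed and $\mu$ is close to $1$.

The third estimate removes the sheaf. The identity in it is a form of
\citet[Proposition~4.2]{ribeiro2026}, which we reprove.

\begin{proposition}\label{prop:sheaf}
Let $\gF$ be a flat vector bundle and put $g_w=\gF_w\one_d/\sqrt d$. Then
\[
\frac{\Res_\gF(u,v)}{d}=\Res(u,v)+\|g_u-g_v\|^2(L_G^+)_{uv}
\le\Res(u,v)+4\max\{(L_G^+)_{uv},0\}.
\]
\end{proposition}

Substituting the three estimates gives the main theorem.

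\begin{theorem}\label{thm:main}
Let $G$ be non-bipartite, with $\max\{|\mu_2|,\dots,|\mu_n|\}\le\mu<1$, and let
$\gF$ be a flat vector bundle over $G$ with stalks $\sR^d$. For all $u,v\in V$
and $r\ge0$,
\begin{equation}\label{eq:main}
\Jac\le(2\alpha\beta)^rK_r(u,v),
\end{equation}
where
\[
K_r(u,v)=\frac{\dmax}{2}\left(\frac{2}{\dmin}
\left(r+1+\frac{\mu^{r+1}}{1-\mu}\right)
+4\max\{(L_G^+)_{uv},0\}-\frac{\Res_\gF(u,v)}{d}\right).
\]
Moreover, $K_r(u,v)\ge\dmax/\dmin\ge1$ whenever $r\ge1$.
\end{theorem}

Inequality \eqref{eq:main} is Theorem~4.1 of \citet{ribeiro2026}. The maximum
merges their two cases $(L_G^+)_{uv}\ge0$ and $(L_G^+)_{uv}<0$, and the condition
$\mu<1$ is implicit in their statement. Our proof also gives both conclusions
with $K_r(u,v)$ replaced by
\[
K_r^G(u,v)=\frac{\dmax}{2}\left(\frac{2C_r}{\dmin}-\Res(u,v)\right),
\]
and so it recovers Theorem~3.3 of \citet{black2023}.

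\begin{example}
Take the complete graph on $n\ge3$ nodes, with $d=1$ and all $\gF_w=1$. We may
choose $\mu=1/(n-1)$, and for $u\neq v$ we have $\Res(u,v)=2/n$ and
$(L_G^+)_{uv}=-1/n^2$. Hence $K_1(u,v)=1+\frac1n+\frac1{(n-1)(n-2)}$. Thus $1$ is
the largest constant that bounds $K_r(u,v)$ from below for all graphs and all
$r\ge1$.
\end{example}

We turn to bipartite graphs, where only the eigenvalue $-1$ needs separate
attention. The first inequality below is Theorem~4.3 of \citet{ribeiro2026}, and
the second is its sheaf version.

\begin{corollary}\label{cor:bip}
Let $G$ be bipartite, and let $0\le\mu<1$ satisfy $|\mu_i|\le\mu$ for
$2\le i\le n-1$. Put $\gamma_{uv}=\big(q_n^\top D^{-1/2}(e_u-e_v)\big)^2$. For
every flat vector bundle $\gF$, all $u,v\in V$ and all $r\ge0$,
\[
\Jac\le(2\alpha\beta)^r\Big(K_r^G(u,v)+\frac{\dmax\gamma_{uv}}{4}\Big)
\le(2\alpha\beta)^r\Big(K_r(u,v)+\frac{\dmax\gamma_{uv}}{4}\Big).
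\]
\end{corollary}

Finally, we consider the total sheaf effective resistance
$\Res_\gF=\sum_{u<v}\Res_\gF(u,v)$. The next result is Corollary~4.1 of
\citet{ribeiro2026}, with the extreme degrees taken over the whole graph as in
\citet{black2023}.

\begin{corollary}\label{cor:total}
In the setting of Theorem~\ref{thm:main}, let $\underline d$ and $\overline d$
be the smallest and largest degrees of $G$. Then, with the sum taken over
ordered pairs,
\[
\sum_{u\ne v}\Jac\le(2\alpha\beta)^r\,\frac{\overline d}{2}
\left(\frac{n(n-1)}{\underline d}\,C_r-\frac{\Res_\gF}{d}\right).
\]
\end{corollary}

\begin{mybox}
\textbf{Conclusion.} The sheaf effective resistance bound is a consequence of
the Lipschitz estimate $(2\alpha\beta)^r$. For $r\ge1$, no choice of graph, flat
vector bundle or pair of nodes makes it smaller than that estimate.
\end{mybox}

\section{Related work}

\noindent\textbf{Sheaf Neural Networks.}
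These networks were proposed by \citet{hansen2020}, and \citet{bodnar2022} made
the restriction maps learnable. The flat bundle parameterization and the
factorization of its Laplacian come from \citet{bamberger2025}. Effective
resistance in the sheaf setting goes back to \citet{hansen2019}. Its closed form
for flat bundles and its use in Jacobian bounds are due to \citet{ribeiro2026},
the work closest to ours.

\medskip\noindent\textbf{Effective Resistance.}
The spectral formula for $\Res(u,v)$ that we derive is that of
\citet{lovasz1993}; see also \citet[Lemma~3.1]{black2023}. The idea of treating
the lowest-order terms of $1/(1-\mu_i)$ separately appears in
\citet[Proposition~5]{luxburg2011}, who show that $\Res(u,v)$ is close to
$1/d_u+1/d_v$ on well-connected graphs of large degree.
Proposition~\ref{prop:graph} is an estimate of the same kind, fitted to the
constant $C_r$.

\medskip\noindent\textbf{Over-squashing.}
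Jacobian bounds in terms of powers of a message passing matrix were developed by
\citet{topping2022}, \citet{black2023} and \citet{digiovanni2023}. Multiplying
the norms of layer Jacobians, as in Proposition~\ref{prop:network}, is standard,
and \citet{arroyo2025} use it to study vanishing gradients in GNNs.
\citet{mishayev2025} exhibit a task whose difficulty effective resistance fails
to predict. We are not aware of an earlier observation that the resistance
bounds themselves are always at least $(2\alpha\beta)^r$ for $r\geq1$.
Appendix~\ref{app:compare} compares our proof with the existing ones.

\section{Conclusions}

We proved the sheaf effective resistance bound by placing $(2\alpha\beta)^r$
between its two sides. The proof uses the chain rule, the spectral theorem and a
finite geometric sum.

\medskip\noindent\textbf{Future works.}
To certify that high resistance forces low sensitivity, a bound needs a graph
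factor that can fall below $1$. The walk bounds cited above have this property,
and it is lost in the passage to resistance. It would be useful to know which
assumptions on the network allow a bound in terms of $\Res_\gF$ that keeps it.

\medskip\noindent\textbf{Limitations.}
Like the original theorem, our result concerns layers of the form \eqref{eq:MP}.
It does not account for derivatives through restriction maps that are computed
from the features of other nodes. Our remarks on the strength of the bound
concern the inequality only, and not the experimental findings of
\citet{black2023} or \citet{ribeiro2026}.

\appendix

\section{Contributions and the role of walks}\label{app:compare}

The proof in \citet{ribeiro2026} combines the identity of
Proposition~\ref{prop:sheaf} with three results imported from \citet{black2023}:
\begin{itemize}[leftmargin=16pt]
\item \textbf{A walk bound for the Jacobian.} Their Lemma~3.2 states that
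$\jac\le(2\alpha\beta)^r\sum_{j=0}^r(\hat A^j)_{uv}$.
\item \textbf{A walk series for the resistance.} Their Lemma~3.5 writes
$\Res(u,v)$ as an infinite series in $(\hat A^j)_{uu}$, $(\hat A^j)_{vv}$ and
$(\hat A^j)_{uv}$. It rests on Lov\'asz's formula and on a Neumann series for
the pseudo-inverse of $I-\hat A$.
\item \textbf{A comparison of the two.} The proof of their Theorem~3.3 bounds
the diagonal terms and the tail that remain once the finite walk sum is
extracted. This is the origin of the constant $C_r$.
\end{itemize}
For bipartite graphs, \citet{ribeiro2026} derive a modified series and carry out
the comparison again.

Our proof of Theorem~\ref{thm:main} uses none of these three results. It shares
with the earlier proof the flat bundle identity and Lov\'asz's formula, both of
which are derived below. The walk bound is replaced by $\|\hat A\|=1$, and the
series and the comparison are replaced by the scalar inequality
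\eqref{eq:scalar}.

\section{Proofs and verifications}\label{app:proofs}

\subsection{The main theorem}

\noindent\textbf{Proposition~\ref{prop:network}.}
$\jac\le(2\alpha\beta)^r$.

\begin{proof}
Stack the features of all nodes into one vector. The Jacobian of one layer
\eqref{eq:MP} is $\Phi_1+\Phi_2(\hat A\otimes I)\Psi$, where the block-diagonal
matrices $\Phi_1$, $\Phi_2$ and $\Psi$ collect, node by node, the two partial
Jacobians of $\phi_t$ and the Jacobian of $\psi_t$. Since $\|\hat A\|=1$, its
norm is at most $\alpha+\alpha\beta\le2\alpha\beta$. The Jacobian of $r$ layers
therefore has norm at most $(2\alpha\beta)^r$, and
$\partial h_u^{(r)}/\partial x_v$ is one of its blocks.
\end{proof}

\noindent\textbf{Proposition~\ref{prop:graph}.}
$\Res(u,v)\le2C_0/\dmin$, and $\Res(u,v)\le2(C_r-1)/\dmin$ for $r\ge1$.

\begin{proof}
As $\Res(u,u)=0$, we may assume $u\ne v$. Let $b=e_u-e_v$ and $z=D^{-1/2}b$.
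Since $z\perp D^{1/2}\one_n$, we can write $z=\sum_{i\ge2}c_iq_i$. The vector
$y=D^{-1/2}\sum_{i\ge2}c_iq_i/(1-\mu_i)$ solves $L_Gy=b$, so
$\Res(u,v)=y^\top L_GL_G^+L_Gy=y^\top b$. Using also that $A$ has zero diagonal,
we get
\begin{equation}\label{eq:moments}
\Res(u,v)=\sum_{i\ge2}\frac{c_i^2}{1-\mu_i},\qquad
\sum_{i\ge2}c_i^2=\frac1{d_u}+\frac1{d_v}\le\frac2{\dmin},\qquad
\sum_{i\ge2}c_i^2\mu_i=z^\top\hat Az=-\frac{2A_{uv}}{d_ud_v}\le0.
\end{equation}
The first claim follows from $1/(1-\mu_i)\le1/(1-\mu)=C_0$. For the second, let
$r\ge1$ and $|s|\le\mu$. In the geometric sum below, keep the term $s$ and bound
each of the other $r$ terms by $1$:
\begin{equation}\label{eq:scalar}
\frac1{1-s}=(1+s+\dots+s^r)+\frac{s^{r+1}}{1-s}
\le s+r+\frac{\mu^{r+1}}{1-\mu}=s+(C_r-1).
\end{equation}
Take $s=\mu_i$, multiply by $c_i^2$ and sum over $i\ge2$. By \eqref{eq:moments},
this gives $\Res(u,v)\le2(C_r-1)/\dmin$.
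\end{proof}

\noindent\textbf{Proposition~\ref{prop:sheaf}.}
$\Res_\gF(u,v)/d-\Res(u,v)=\|g_u-g_v\|^2(L_G^+)_{uv}\le4\max\{(L_G^+)_{uv},0\}$.

\begin{proof}
The block-diagonal matrix $O$ with blocks $\gF_w$ is orthogonal, and
$L_\gF=O^\top(L_G\otimes I_d)O$. Hence $L_\gF^+=O^\top(L_G^+\otimes I_d)O$, whose
$(u,v)$ block is $(L_G^+)_{uv}\gF_u^\top\gF_v$. The $g_w$ are unit vectors, so
\[
\frac{\Res_\gF(u,v)}d=(L_G^+)_{uu}+(L_G^+)_{vv}-2\,g_u^\top g_v\,(L_G^+)_{uv}
=\Res(u,v)+\|g_u-g_v\|^2(L_G^+)_{uv},
\]
and $0\le\|g_u-g_v\|^2\le4$.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:main}.}
$\jac\le(2\alpha\beta)^rK_r(u,v)$, and $K_r(u,v)\ge\dmax/\dmin$ for $r\ge1$.

\begin{proof}
Proposition~\ref{prop:sheaf} gives $K_r(u,v)\ge K_r^G(u,v)$ for every $r\geq0$.
If $r\ge1$, then Proposition~\ref{prop:graph} gives
\[
K_r^G(u,v)\ge\frac{\dmax}2\left(\frac{2C_r}{\dmin}-\frac{2(C_r-1)}{\dmin}\right)
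=\frac{\dmax}{\dmin}\ge1,
\]
and Proposition~\ref{prop:network} finishes the proof. Now let $r=0$. For
$u\ne v$ the Jacobian is zero, and $K_0^G(u,v)\ge0$ by
Proposition~\ref{prop:graph}. For $u=v$ it is the identity, and
$K_0^G(u,u)=C_0\ge1$.
\end{proof}

\subsection{Extensions}

Nothing in this subsection is used above.

\medskip\noindent\textbf{Corollary~\ref{cor:bip}} (bipartite graphs).

\begin{proof}
Repeat the proof of Proposition~\ref{prop:graph}. The relations
\eqref{eq:moments} are unchanged, and the only eigenvalue in these sums outside
$[-\mu,\mu]$ is $\mu_n=-1$, with weight $c_n^2=\gamma_{uv}$. Since
$\frac12\le C_0$, we still have $\Res(u,v)\le2C_0/\dmin$. For $r\ge1$ and
$s=-1$, the left-hand side of \eqref{eq:scalar} is $\frac12$ and the right-hand
side is $C_r-2\ge0$, so the inequality fails by at most $\frac12$. Therefore
$\Res(u,v)\le2(C_r-1)/\dmin+\gamma_{uv}/2$, which gives
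$K_r^G(u,v)+\dmax\gamma_{uv}/4\ge1$. Conclude as in Theorem~\ref{thm:main}.
\end{proof}

\noindent\textbf{Corollary~\ref{cor:total}} (total sheaf effective resistance).

\begin{proof}
Let $g\in\sR^{nd}$ stack the vectors $g_w$. Sum the identity of
Proposition~\ref{prop:sheaf} over $u<v$. Since $L_G^+\one_n=0$ and $L_G^+$ is
positive semidefinite,
\[
\frac{\Res_\gF}d-\sum_{u<v}\Res(u,v)=\sum_{u,v}(1-g_u^\top g_v)(L_G^+)_{uv}
=-g^\top(L_G^+\otimes I_d)g\le0,
\]
as also shown by \citet[Proposition~4.3]{ribeiro2026}. Now apply
Proposition~\ref{prop:graph} to each pair. For $r=0$, the right-hand side of the
corollary is nonnegative and the left-hand side is zero. For $r\ge1$, we get
$\Res_\gF/d\le n(n-1)(C_r-1)/\underline d$. The right-hand side is then at least
$(2\alpha\beta)^r\binom n2\ge(2\alpha\beta)^rn$, because a non-bipartite simple
graph has $n\ge3$.

For the left-hand side we use a standard recursion
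\citep[cf.][Theorem~3.2]{digiovanni2023}. Let $N_t$ be the matrix with entries
$\|\partial h_u^{(t)}/\partial x_v\|$, and let $P=(I+\hat A)/2$, which has
nonnegative entries and spectrum in $[0,1]$. Then $N_0=I$, and the chain rule
gives $N_{t+1}\le\alpha N_t+\alpha\beta\hat AN_t\le2\alpha\beta PN_t$ entrywise.
Hence
\begin{equation}\label{eq:entrywise}
N_r\le(2\alpha\beta)^rP^r\quad\text{entrywise},
\end{equation}
and the entries of $N_r$ sum to at most
$(2\alpha\beta)^r\one_n^\top P^r\one_n\le(2\alpha\beta)^rn$.
\end{proof}

\begin{remark}[Self-loops]
Inequality \eqref{eq:main} remains true if we allow $A_{ww}=1$, with $d_w$ the
row sums of $A$ and with loops contributing nothing to $L_G$ or $L_\gF$. Only
the case $u\ne v$, $r\ge1$ changes, and there the separating constant becomes
$\frac12$. Indeed, connectedness gives $A_{ww}/d_w\le\frac12$, so
$z^\top\hat Az\le\frac12\|z\|^2$, and the proof above yields
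$K_r(u,v)\ge\frac12$. On the other side,
$(P^r)_{uv}\le\|P^r-\frac12I\|\le\frac12$, so \eqref{eq:entrywise} gives
$\jac\le\frac12(2\alpha\beta)^r$.
\end{remark}

\end{document}
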